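\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Sinf}{\mathcal S_\infty}
\newcommand{\Tinf}{\mathcal T_\infty}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Regularization of Port-Hamiltonian Descriptor Systems without Condensed Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Chu and Mehrmann on structure-preserving regularization, by output feedback, of real linear time-invariant port-Hamiltonian descriptor systems without feedthrough. Their main theorem determines, for completely observable systems, which ranks the leading matrix can have in a port-Hamiltonian closed loop that is regular and of index at most one. One bordered linear system reduces this question to the existence of a nonzero principal minor of prescribed order, and that is read off from a characteristic polynomial. No condensed form is needed.
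\end{abstract}

\noindent{\bf Keywords:} port-Hamiltonian descriptor system, output feedback, index reduction, bordered matrix, principal minor.

\section{Introduction}\label{S1}

Port-Hamiltonian descriptor systems model physical systems with algebraic constraints in such a way that storage and dissipation of energy are visible in the coefficients, see the survey \cite{MehU23}. A model of this kind may fail to be uniquely solvable, or its solutions may involve derivatives of the input. One then looks for an output feedback that removes both defects and keeps the port-Hamiltonian structure. Derivative feedback also changes the rank of the leading matrix, that is, the number of dynamic variables, and one wants to know which ranks can be reached.

For unstructured systems these questions are treated in \cite{BunMN92,ChuCH98}. Chu and Mehrmann studied port-Hamiltonian systems with symmetric semidefinite leading matrix in \cite{ChuM25} and the general case in \cite{ChuM26}. The latter paper contains solvability criteria for proportional feedback and for derivative feedback of maximal rank. Its main result, Theorem~5, lists the attainable ranks for completely observable systems. For purely derivative feedback the list involves a parity condition. The proof uses two successive condensed forms, an analysis of the port-Hamiltonian representation in each of them, and a case distinction on a real Schur form. Shi and Zhang \cite{ShiZ25} later combined rank assignment by proportional and derivative feedback with stabilization, again through condensed forms. We know of no other proof of the part with the parity condition.

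In this paper we prove all three theorems of \cite{ChuM26} from elementary linear algebra. For the two solvability criteria, a fixed gain works whenever any gain does. For the main theorem we solve the linear equations
\[
ES=BD,\qquad CS=I
\]
for $S$ and $D$. The solution describes the left and right kernels of $E+BKC$ for all gains $K$ at once, and this replaces both condensed forms. The Schur form and its case distinction are replaced by the signs of the coefficients of a characteristic polynomial.

The statements, and the plan of reducing the problem to a shifted gain and a matrix of the size of the input, are due to Chu and Mehrmann. The tools are familiar as well. Kernel arguments for dissipative Hamiltonian pencils appear in \cite{MehMW18} and \cite[Appendix~B]{FauMPSW22}. In the stabilization problem, every definite proportional gain of the right sign is known to work if some gain does \cite[Theorem~3.1]{ShiZ25}. Our proof that the bordered matrix is nonsingular adapts the usual one for saddle point matrices \cite[Section~3]{BenGL05}, and the corner block of the inverse of a bordered pencil is studied under output feedback in \cite{BerLR20}. Our contribution is the shorter route to the theorems.

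Section~\ref{S2} fixes the notation and states the problems. The theorems are proved in Section~\ref{S3}, and Section~\ref{S4} concludes. The proofs of two lemmas are in the appendix.

\section{Preliminaries and Problem Statement}\label{S2}

Consider the system
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
with $E,A\in\R^{n,n}$, $B\in\R^{n,m}$ and $C\in\R^{m,n}$. We write $H\ge0$ or $H\le 0$ if $H$ is symmetric and positive or negative semidefinite, respectively. For such a matrix, $x^THx=0$ implies $Hx=0$. The columns of $\Sinf(X)$ and $\Tinf(X)$ are bases of $\ker X$ and $\ker X^T$. A matrix of order zero counts as nonsingular.

As in \cite{ChuM26}, system \eqref{sys} is called \emph{port-Hamiltonian} if
\[
A=(J-R)Q,\qquad B=G-P,\qquad C=(G+P)^TQ
\]
for some $J,R,Q\in\R^{n,n}$ and $G,P\in\R^{n,m}$ with
\[
J=-J^T,\qquad Q^TE\ge0,\qquad Q^TRQ\ge0,\qquad Q^TP=0 .
\]
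Neither $E$ nor $Q$ has to be invertible. The definition gives
\begin{equation}\label{ph}
Q^TE=E^TQ\ge0,\qquad Q^TA+A^TQ\le0,\qquad C=B^TQ .
\end{equation}

The pencil $(E,A)$ is \emph{regular and of index at most one} precisely when $\det(sE-A)$ is a nonzero polynomial of degree $\rank E$, see \cite{KunM24}. This is equivalent to each of the following standard conditions:
\begin{gather}
\Tinf^T(E)\,A\,\Sinf(E)\ \text{ is nonsingular},\label{i1}\\
\rank\mat{E& A\Sinf(E)}=n,\label{i2}\\
Ex=0\ \text{ and }\ Ax\in\im E\quad\Longrightarrow\quad x=0.\label{i3}
\end{gather}
Indeed, in bases in which $E=\smat{I&0\\0&0}$, each condition says that the lower right block $A_{22}$ of $A$ is nonsingular, and $\pm\det A_{22}$ is the coefficient of $s^{\rank E}$ in $\det(sE-A)$.

The output feedback $u=Fy-K\dot y+v$ with $K,F\in\R^{m,m}$ leads to the closed loop
\begin{equation}\label{cl}
(E+BKC)\dot x=(A+BFC)x+Bv,\qquad y=Cx .
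\end{equation}
We call the pair $(K,F)$ \emph{admissible} if \eqref{cl} is regular, of index at most one, and port-Hamiltonian. The last property holds, with the same $Q$ and with $R-BFB^T$ in place of $R$, whenever
\begin{equation}\label{keep}
Q^T(E+BKC)=Q^TE+C^TKC\ge0\qquad\text{and}\qquad F\le0 .
\end{equation}
All feedbacks constructed below satisfy \eqref{keep}, while the necessity proofs allow any port-Hamiltonian representation of \eqref{cl}. The results therefore hold whether or not the closed loop is required to keep the matrix $Q$.

There are three problems.

a) \emph{Proportional feedback:} decide whether an admissible pair $(0,F)$ exists.

b) \emph{Derivative feedback:} decide whether an admissible pair $(K,0)$ exists for which $E+BKC$ has the largest possible rank.

c) \emph{Rank assignment:} find all values of $\rank(E+BKC)$ for admissible pairs $(K,0)$, and for admissible pairs $(K,F)$.

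\section{Main Results}\label{S3}

The three theorems below have the same numbers as their counterparts in \cite{ChuM26}, and their proofs are independent of each other. We begin with Problem~a).

\begin{theorem}\label{T1}
A port-Hamiltonian system \eqref{sys} has an admissible pair $(0,F)$ if and only if
\begin{equation}\label{c1}
\rank\mat{E&A\Sinf(E)\\0&C\Sinf(E)}=n .
\end{equation}
In this case one can take $F=-I$.
\end{theorem}

\begin{proof}
The first block column in \eqref{c1} has the rank of $E$, and the second has $n-\rank E$ columns. So \eqref{c1} says that
\begin{equation}\label{c1a}
Ex=0,\quad Cx=0,\quad Ax\in\im E\quad\Longrightarrow\quad x=0 .
\end{equation}
Since $A+BFC$ and $A$ agree on $\ker C$, this is necessary by \eqref{i3}.

Conversely, assume \eqref{c1a}, and let $Ex=0$ and $(A-BC)x=Ew$. By \eqref{ph},
\[
x^TQ^TAx-\|Cx\|^2=x^TQ^TEw=(Ex)^TQw=0 .
\]
As $x^TQ^TAx\le0$, we get $Cx=0$. Then $Ax=Ew$, and so $x=0$. By \eqref{i3} and \eqref{keep}, the pair $(0,-I)$ is admissible.
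\end{proof}

A fixed gain also settles Problem~b).

\begin{theorem}\label{T2}
Let \eqref{sys} be port-Hamiltonian and put $N=\Sinf\bigl(\smat{E\\C}\bigr)$. An admissible pair $(K,0)$ with $\rank(E+BKC)=\max_{\hat K\in\R^{m,m}}\rank(E+B\hat KC)$ exists if and only if
\begin{equation}\label{c2}
\rank\mat{E&AN\\C&0}=\rank\mat{E&AN&B}=n .
\end{equation}
In this case one can take $K=I$.
\end{theorem}

\begin{proof}
Put $H=Q^T(E+BC)=Q^TE+C^TC\ge0$. If $(E+BC)x=0$, then $x^THx=0$, so $Cx=0$ and $Ex=0$. Thus $\ker(E+BC)=\im N$, and this space lies in $\ker(E+BKC)$ for every $K$. Hence $K$ gives the maximal rank if and only if $\ker(E+BKC)=\im N$, and $K=I$ does so.

If such a pair $(K,0)$ is admissible, then by \eqref{i2} the matrix
\[
\mat{E+BKC&AN}=\mat{I&BK}\mat{E&AN\\C&0}
\]
has rank $n$. Its columns lie in $\im\mat{E&AN&B}$, so both ranks in \eqref{c2} are at least $n$. Neither exceeds $n$, because $N$ has $n-\rank\smat{E\\C}$ columns and the second matrix has $n$ rows.

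Conversely, assume \eqref{c2}. The same count shows that $AN$ has full column rank. Let $x\in\im N$ and $Ax=(E+BC)w$. Then $N^TQ^TAx=(HN)^Tw=0$. In particular $x^TQ^TAx=0$, so $A^TQx=-Q^TAx$ by \eqref{ph}. Therefore
\[
E^TQx=Q^TEx=0,\qquad (AN)^TQx=0,\qquad B^TQx=Cx=0 .
\]
The second rank condition gives $Qx=0$. Then $Ax=(J-R)Qx=0$, and so $x=0$. By \eqref{i3} and \eqref{keep}, the pair $(I,0)$ is admissible.
\end{proof}

For Problem~c) we assume that
\begin{equation}\label{obs}
\rank C=m,\qquad \rank\mat{E\\C}=n .
\end{equation}
The first condition is the normalization made in \cite{ChuM26}, see also Remark~\ref{R1}. It implies $\rank B=m$, since $C=B^TQ$. The second is the case $\beta=0$ of \emph{complete observability}, which is assumed there and means that $\rank\smat{\alpha E-\beta A\\C}=n$ for all complex $(\alpha,\beta)\ne(0,0)$. The answer is expressed through
\[
S_0=\Sinf(\Tinf^T(B)E),\qquad T_0=\Tinf(E\Sinf(C)),
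\]
and
\begin{equation}\label{M}
\mu=\rank(T_0^TAS_0),\qquad M=(T_0^TB)^{-1}(T_0^TAS_0)(CS_0)^{-1}.
\end{equation}
We need two lemmas. The first shows in particular that $M$ is well defined.

\begin{lemma}\label{L3}
Let \eqref{sys} be port-Hamiltonian and satisfy \eqref{obs}. Then there are unique matrices $S\in\R^{n,m}$ and $D\in\R^{m,m}$ with
\begin{equation}\label{SD}
ES=BD,\qquad CS=I .
\end{equation}
The matrix $T=QS$ satisfies $B^TT=I$, and the following hold.
\begin{enumerate}
\item[(a)] $D=D^T$ and $Q^TE-C^TDC\ge0$.
\item[(b)] For every $K\in\R^{m,m}$,
\begin{align*}
\ker(E+BKC)&=S\ker(D+K),\\
\ker(E+BKC)^T&=T\ker(D+K)^T .
\end{align*}
\item[(c)] The inverses in \eqref{M} exist and $M=T^TAS$. Moreover, $\rank M=\mu$ and $M+M^T\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Section~\ref{A1}.
\end{proof}

\begin{lemma}\label{L4}
Let $M\in\R^{m,m}$ satisfy $M+M^T\le0$, and let $k$ be an integer with $0\le k\le\rank M$. If $M$ is skew-symmetric, assume that $k$ is even. Then the sum of the principal minors of $M$ of order $k$ is nonzero. In particular, one of these minors is nonzero.
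\end{lemma}

\begin{proof}
See Section~\ref{A2}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{T5}
Let \eqref{sys} be port-Hamiltonian and satisfy \eqref{obs}, as is the case if it is completely observable and $\rank C=m$. Let $r$ be an integer, and let $\mu$ and $M$ be given by \eqref{M}.
\begin{enumerate}
\item[(i)] An admissible pair $(K,0)$ with $\rank(E+BKC)=r$ exists if and only if $n-\mu\le r\le n$ and, in case $M$ is skew-symmetric, $n-r$ is even.
\item[(ii)] An admissible pair $(K,F)$ with $\rank(E+BKC)=r$ exists if and only if $n-\rank B\le r\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $S,D,T$ from Lemma~\ref{L3}, put $k=n-r$, and write the derivative gain as $K=L-D$. By \eqref{SD} we have $(E+BKC)S=BL$.

If the closed loop is port-Hamiltonian, with some $\tilde Q$ in the role of $Q$, then $S^T\tilde Q^TB=(CS)^T=I$, and hence
\[
L=S^T\tilde Q^T(E+BKC)S\ge0 .
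\]
Conversely, if $L\ge0$ and $F\le0$, then \eqref{keep} holds, because by Lemma~\ref{L3}(a)
\[
Q^TE+C^TKC=(Q^TE-C^TDC)+C^TLC\ge0 .
\]

We may therefore restrict attention to $L\ge0$. Put $Z=\Sinf(L)$. Since $CS=B^TT=I$, Lemma~\ref{L3}(b) shows that the columns of $SZ$ and $TZ$ are bases of the right and left kernels of $E+BKC$. By \eqref{i1} and Lemma~\ref{L3}(c), the closed loop is regular, has index at most one and satisfies $\rank(E+BKC)=r$ if and only if
\begin{equation}\label{red}
Z\text{ has $k$ columns}\qquad\text{and}\qquad Z^T(M+F)Z\text{ is nonsingular}.
\end{equation}

(i) Let $F=0$. Then \eqref{red} implies $0\le k\le\rank M=\mu$. If $M$ is skew-symmetric, then so is the nonsingular matrix $Z^TMZ$, and its order $k$ is even. Conversely, for every such $k$, Lemma~\ref{L4} gives a nonsingular principal submatrix of $M$ of order $k$. Write it as $Z^TMZ$, where $Z$ consists of $k$ columns of the identity. Then $L=I-ZZ^T\ge0$ has kernel $\im Z$, and \eqref{red} holds.

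(ii) Condition \eqref{red} implies $0\le k\le m=\rank B$. Conversely, for such a $k$ let $Z$ consist of any $k$ columns of the identity, and take $L=I-ZZ^T$ and $F=-I$. The matrix $Z^T(M-I)Z$ has negative definite symmetric part, so it is nonsingular.
\end{proof}

In \cite{ChuM26} the parity condition is imposed when $M$ is skew-symmetric and $\mu$ is positive and even. This is the same condition, since a skew-symmetric matrix has even rank and $\mu=0$ forces $r=n$.

The proof gives the following construction for an attainable rank $r$. By \eqref{border} below, it does not require $Q$.

\begin{algorithm}\label{Alg}\mbox{}

i) With $\Gamma=\smat{E&B\\C&0}$, solve $\Gamma\smat{S\\-D}=\smat{0\\I}$ and $\Gamma^T\smat{T\\-D}=\smat{0\\I}$. Form $M=T^TAS$.

ii) For part (i), set $F=0$ and choose $n-r$ indices whose principal minor in $M$ is nonzero. For part (ii), set $F=-I$ and choose any $n-r$ indices in $\{1,\dots,m\}$.

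iii) Set $K=L-D$, where $L$ is diagonal with entry $0$ at the chosen indices and $1$ at the others.
\end{algorithm}

Step ii) needs no exhaustive search. Let $c_k(X)$ be the sum of the principal minors of order $k$ of a matrix $X$ of order $\ell>k$. The values of $c_k$ on the principal submatrices of order $\ell-1$ add up to $(\ell-k)c_k(X)$. Starting from $c_k(M)\ne0$, one can thus delete one index at a time, keeping $c_k$ nonzero, until $k$ indices remain.

\begin{remark}\label{R1}
For completely observable systems the assumption $\rank C=m$ loses nothing. The matrix $\smat{A\\C}=\smat{J-R\\B^T}Q$ then has rank $n$, so $Q$ is nonsingular, as also observed in \cite{ShiZ25}. Hence $\im C=\im B^T$. If the columns of $W$ are an orthonormal basis of this space, then $B=BWW^T$ and $C=WW^TC$. Replacing $B,C,K,F$ by $BW$, $W^TC$, $W^TKW$, $W^TFW$ changes neither the closed-loop pencil, nor the port-Hamiltonian property, nor observability. The new output matrix has full row rank, equal to $\rank B$, and $M$ is formed from the new system.
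\end{remark}

\section{Concluding Remarks}\label{S4}

The solvability criteria of \cite{ChuM26} follow by testing the gains $F=-I$ and $K=I$. Under \eqref{obs}, the rank theorem follows from one bordered matrix and one characteristic polynomial, and every attainable rank is reached by a gain $K=L-D$ in which $L$ is a diagonal matrix of zeros and ones. The condensed forms in \cite{ChuM26} also serve to compute feedbacks by orthogonal transformations. We have not analyzed the behavior of Algorithm~\ref{Alg} in floating point arithmetic.

\section{Appendix}

\subsection{Proof of Lemma~\ref{L3}}\label{A1}

\begin{proof}
We first show that $\Gamma=\smat{E&B\\C&0}$ is nonsingular. Let $Ex+Bu=0$ and $Cx=0$. Then $Q^TEx+C^Tu=0$ by \eqref{ph}. Multiplying by $x^T$ gives $x^TQ^TEx=0$, hence $Q^TEx=0$ and $C^Tu=0$. By \eqref{obs} we get first $u=0$ and then, from $Ex=0$ and $Cx=0$, also $x=0$.

Thus \eqref{SD} has a unique solution. For $T=QS$ we obtain
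\begin{equation}\label{dual}
E^TT=Q^TES=Q^TBD=C^TD,\qquad B^TT=CS=I .
\end{equation}
Equations \eqref{SD} and \eqref{dual} can be written as
\begin{equation}\label{border}
\Gamma\mat{S\\-D}=\mat{0\\I}=\Gamma^T\mat{T\\-D}.
\end{equation}
Now $Ex=Bu$ means that $\Gamma\smat{x\\-u}=\smat{0\\y}$ for some $y$, and $E^Tw=C^Tu$ means the same for $\Gamma^T\smat{w\\-u}$. Since $\Gamma$ is nonsingular,
\begin{align}
Ex=Bu&\iff x=Sy,\ u=Dy\ \text{ for some }y\in\R^m,\label{right}\\
E^Tw=C^Tu&\iff w=Ty,\ u=Dy\ \text{ for some }y\in\R^m.\label{left}
\end{align}

(a) From $Q^TES=C^TD$ and $CS=I$ we get $D=S^TQ^TES$, which is symmetric. Expanding the product on the right then gives
\[
Q^TE-C^TDC=(I-SC)^TQ^TE(I-SC)\ge0 .
\]

(b) Apply \eqref{right} with $u=-KCx$. It shows that $(E+BKC)x=0$ if and only if $x=Sy$ with $Dy=-Ky$. Likewise, \eqref{left} with $u=-K^TB^Tw$ shows that $(E+BKC)^Tw=0$ if and only if $w=Ty$ with $Dy=-K^Ty$. As $D=D^T$, this is the assertion.

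(c) By definition, the columns of $S_0$ and $T_0$ are bases of
\[
\{x: Ex\in\im B\}\qquad\text{and}\qquad\{w:E^Tw\in\im C^T\}.
\]
By \eqref{right} and \eqref{left}, so are the columns of $S$ and $T$. Hence $S_0=SX$ and $T_0=TY$ with nonsingular $X$ and $Y$. Then $CS_0=X$ and $T_0^TB=Y^T$, so that $M=T^TAS$ and $\rank M=\mu$. Finally, $M+M^T=S^T(Q^TA+A^TQ)S\le0$.
\end{proof}

\subsection{Proof of Lemma~\ref{L4}}\label{A2}

\begin{proof}
Let $\mu=\rank M$. If $Mx=0$, then $x^T(M+M^T)x=0$, and so $M^Tx=0$. Thus $\ker M$ is orthogonal to $\im M$. It follows that $\ker M^2=\ker M$, so $M$ has exactly $\mu$ nonzero eigenvalues, counted with multiplicity. Their real parts are nonpositive, because $M+M^T\le0$. Hence $\det(sI-M)=s^{m-\mu}p(s)$, where
\[
p(s)=\prod_i(s+a_i)\prod_j(s^2+b_js+d_j),\qquad a_i>0,\quad b_j\ge0,\quad d_j>0 .
\]
The coefficient of $s^{\mu-k}$ in $p$ is that of $s^{m-k}$ in $\det(sI-M)$, which is $(-1)^k$ times the sum of the principal minors of order $k$. We show that it is positive.

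If $M$ is skew-symmetric, then $p(s)=\prod_j(s^2+d_j)$, and the coefficient is positive for every even $k\le\mu$.

Otherwise $M+M^T\neq0$, so $\sum_ia_i+\sum_jb_j=-\tr M>0$. Then all coefficients of at least one factor of $p$ are positive. If a nonconstant polynomial $q$ has only positive coefficients, the same is true of $(s+a_i)q$ and $(s^2+b_js+d_j)q$. For the second product, note that every power of $s$ up to $\deg q+2$ occurs in $d_jq$ or in $s^2q$. Multiplying in the factors one at a time, we see that all coefficients of $p$ are positive.
\end{proof}

\end{document}
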